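\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RM}{\mathtt{RM}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{A Short Proof of Geometric Hardness for Mean Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{cycle pattern} of a weighted digraph records the sign of the weight of each cycle.
Loho, Maat and Skomra used it to show that, on certain arenas with $m$ edges, every finite homogeneous linear decision tree for mean payoff games has representability measure $2^{\Omega(m)}$.
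That is, the tests of the tree cut out a cell in which every integer vector has an exponentially large entry.

We give a short, self-contained proof of this theorem, based on one identity between five cycles.
The same construction yields all cases of their lower bound on integer realizations of cycle patterns, and it raises the bound for simple $n$-vertex graphs of bounded feedback arc set number from $2^{\Omega(n)}$ to $2^{\Omega(n^2)}$.
Separately, using a theorem of Alon and Vu, we confirm their conjecture that some realizable cycle patterns need integer weights of size $2^{\Omega(m\log n)}$.
\end{abstract}

\section{Introduction}

The winner of a mean payoff game depends on the weights only through the signs of the cycles.
Since many algorithms for these games are fast on small weights, one would like to shrink the weights in advance, in the spirit of Frank and Tardos~\cite{FT}, without changing anything that the algorithm can observe.

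Loho, Maat and Skomra~\cite{LMS} showed that this cannot always be done.
They model an algorithm by a finite tree of homogeneous linear tests.
Its \emph{representability measure} is the size of the integers needed to reproduce the signs of all tested forms.
Their main geometric result~\cite[Section~5.3]{LMS} says that, on some sequence of arenas, this measure is exponential in the number of edges for every correct tree.
It rests on their exponential lower bound for integer realizations of cycle patterns~\cite[Theorem~2.10]{LMS}.
We reprove both results in full (Theorems~\ref{thm:main} and~\ref{thm:weights}), using no outside result.

\subsection{The doubling argument}

Take a directed triangle and replace each side by parallel edges numbered $1,\dots,k$.
Declare a cycle positive if its largest number is even, and negative otherwise.
Let $C_j$ be the cycle that uses number $j$ on all three sides.
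There are three cycles that use $j+1$ on one side and $j$ on the other two.
Together they cover $C_{j+1}$ once and $C_j$ twice.
All three have the sign of $C_{j+1}$, while $C_j$ has the opposite sign.
So any weights with these signs satisfy $|w(C_{j+1})|\ge 2|w(C_j)|$.

To pass to decision trees, we give every vertex to the maximizing player, who then wins exactly when some cycle is nonnegative.
Any one cycle can be made to decide the game, so its sign must be among the tests.

\subsection{Related work}

The closest work is~\cite{LMS}.
From it we keep the two-step plan, as well as the idea of placing priorities on a ring of parallel edges.
There, the growth of the weights comes from a Fibonacci induction on differences of edge weights.
Simple graphs need a second construction with its own induction, and bounded feedback arc set number needs a third construction.
The step to decision trees analyzes the boundary of a winning region, by means of a shortest path forest and strategies for both players.
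Here one graph and one identity replace the three constructions and the Fibonacci inductions, and the step to trees needs no analysis of opposing strategies.

Adding three inequalities to make the weights of successive triangles double is a device of Bernstein, Bodwin and Wein~\cite[Lemma~2.2]{BBW}, who used it on a different graph to study reweightings that preserve shortest paths.
Wang and Wein~\cite{WW} and Lin~\cite{Lin} proved integer lower bounds for that problem on acyclic graphs.
Large weights forced by a ``largest index decides'' rule are also familiar from threshold functions, see e.g.~\cite{Beigel}.
Encoding priorities by powers of a negative number is the usual reduction from parity games to mean payoff games~\cite{Jur}.
Finally, Lemma~\ref{lem:tests} is an instance of the standard principle that a decision tree for a polyhedron must test each facet; see~\cite{YR} for this setting.

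\subsection{Outline of the paper}

Section~\ref{sec:patterns} treats cycle patterns and contains the doubling argument.
Section~\ref{sec:games} derives the main theorem on decision trees.
Section~\ref{sec:further}, on which nothing else depends, proves the conjectured bound $2^{\Omega(m\log n)}$.

\section{Cycle patterns}\label{sec:patterns}

We fix notation and then construct a pattern that has only large integer realizations.

\subsection{Terminology}

Throughout, $G=(V,E)$ is a strongly connected digraph with $n$ vertices and $m$ edges.
It is \emph{simple} if it has no loops and no parallel edges; opposite edges are allowed.
Its \emph{feedback arc set number} is the least number of edges whose deletion leaves an acyclic graph.
Cycles are directed and repeat no vertex.
For a cycle $C$ with incidence vector $\chi(C)\in\{0,1\}^E$ and for $w\in\RR^E$, we put $w(C)=\chi(C)^\top w$.

A \emph{cycle pattern} $\psi$ assigns one of $-,0,+$ to each cycle.
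A vector $w$ \emph{realizes} $\psi$ if $w(C)$ has sign $\psi(C)$ for all cycles $C$.
A pattern is \emph{parity-realizable} if there are integer \emph{priorities} on the edges such that $\psi(C)=+$ when the largest priority on $C$ is even and $\psi(C)=-$ when it is odd.

\subsection{A lower bound on realizations}\label{sec:construction}

We use the triangle from the introduction, with each bundle of parallel edges turned into a complete bipartite graph.
For $r\ge1$, the graph $G_r$ has ten disjoint layers of vertices, arranged cyclically as
\[
\{h_0\}\to A_1\to B_1\to\{h_1\}\to A_2\to B_2\to\{h_2\}\to A_3\to B_3\to\{h_3\}\to\{h_0\},
\]
where $|A_i|=|B_i|=r$.
Every vertex has an edge to every vertex of the next layer.
Thus $G_r$ is simple and strongly connected, with
\[
n=6r+4,\qquad m=3r^2+6r+1 .
\]
Every cycle has ten edges, one of which is $(h_3,h_0)$.
In particular, the feedback arc set number is~$1$.

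For each $i$, give the $r^2$ edges from $A_i$ to $B_i$ the priorities $1,\dots,r^2$ in any order.
All other edges get priority $0$.
Each edge from $A_i$ to $B_i$ lies on a unique path from $h_{i-1}$ to $h_i$.
So the cycles correspond to the triples $(a,b,c)\in\{1,\dots,r^2\}^3$ of priorities used in the three sections, and we denote them by $C(a,b,c)$.

Let $\psi_r$ be the resulting parity-realizable pattern, which gives $C(a,b,c)$ the sign of $(-1)^{\max(a,b,c)}$.
Let $z_r\in\ZZ^E$ equal $(-3)^j$ on edges of priority $j\ge1$ and $0$ elsewhere.
Then $z_r$ realizes $\psi_r$, because $3^j>2\cdot3^{j-1}$.

\begin{lemma}\label{lem:doubling}
Let $r\ge9$.
Suppose that $w\in\ZZ^E$ satisfies $w(C)\ge0\Leftrightarrow\psi_r(C)=+$ for all cycles $C$ of $G_r$.
Then $\norm{w}>2^{m/4}$.
\end{lemma}

\begin{proof}
Put $C_j=C(j,j,j)$ and $t_j=(-1)^jw(C_j)$.
As $w(C_1)$ is a negative integer, $t_1\ge1$.
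For $1\le j<r^2$, counting edges section by section gives
\begin{equation}\label{eq:identity}
w\bigl(C(j+1,j,j)\bigr)+w\bigl(C(j,j+1,j)\bigr)+w\bigl(C(j,j,j+1)\bigr)=w(C_{j+1})+2w(C_j).
\end{equation}
The three cycles on the left have largest priority $j+1$.
Multiplying \eqref{eq:identity} by $(-1)^{j+1}$ therefore yields $t_{j+1}-2t_j\ge0$.
Hence $t_{r^2}\ge2^{r^2-1}$, and one of the ten edges of $C_{r^2}$ has $|w(e)|\ge 2^{r^2-1}/10>2^{r^2-5}$.
Finally, $r^2-5\ge m/4$ for $r\ge9$.
\end{proof}

The lemma applies to every integer realization of $\psi_r$, which gives the following.

\begin{theorem}\label{thm:weights}
For each $r\ge9$, the simple graph $G_r$ has feedback arc set number $1$ and a parity-realizable (and realizable) cycle pattern all of whose integer realizations $w$ satisfy
\[
\norm{w}>2^{m/4}=2^{\Omega(n^2)} .
\]
\end{theorem}

This contains the four assertions of \cite[Theorem~2.10]{LMS}: the bound $2^{\Omega(m)}$ for realizable and for parity-realizable patterns, the bound $2^{\Omega(n^2)}$ for simple graphs, and the bound $2^{\Omega(n)}$ for simple graphs of bounded feedback arc set number.

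\section{Geometric hardness}\label{sec:games}

We recall the model of~\cite{LMS} and show that a correct tree must test the sign of every cycle.

\subsection{Games and decision trees}

An \emph{arena} is a digraph in which each vertex belongs to one of two players, Max and Min.
Given weights $w$, a token moves forever along the edges, each move being chosen by the owner of the current vertex.
The \emph{winning region} is the set of starting vertices from which Max can ensure that the limit superior of the average edge weight is nonnegative.

Suppose that the arena is strongly connected and Max owns every vertex.
If some cycle is nonnegative, Max walks to it and stays there, so the winning region is $V$.
If all cycles are negative, the winning region is empty, since every finite walk splits into cycles and a path with fewer than $n$ edges.

A \emph{linear decision tree} (LDT) is a finite binary tree whose inner nodes carry tests $a^\top x\ge0$ with $a\in\ZZ^E$, and whose leaves carry subsets of $V$.
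An input descends from the root according to the outcomes of the tests.
The tree \emph{solves} the arena if every $w\in\ZZ^E$ reaches a leaf that carries its winning region.
An \emph{LDT algorithm} provides such a tree $\T_G$ for each arena $G$.

\begin{definition}[\cite{LMS}]
Two vectors lie in the same cell of the \emph{node subdivision} of an LDT $\T$ if, for every node of $\T$, the tested form has the same sign on both.
A \emph{core preserving reduction} is a map $f\colon\ZZ^E\to\ZZ^E$ such that, for all $z$, the vector $f(z)$ lies in the cell of $z$ and $\norm{f(z)}\le\norm{z}$.
The \emph{representability measure} of $\T$ is
\[
\RM(\T)=\max_{z\in\ZZ^E}\ \min\{\norm{f(z)}\colon f\text{ is a core preserving reduction}\}.
\]
\end{definition}

\subsection{Every cycle is tested}

\begin{lemma}\label{lem:tests}
Let the LDT $\T$ solve a strongly connected arena in which Max owns every vertex, and let $C$ be a cycle.
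Then some node of $\T$ tests a positive multiple of the inequality $x(C)\ge0$.
\end{lemma}

\begin{proof}
Let $H_C=\{x\in\RR^E\colon x(C)=0\}$, and let $O$ be the set of points of $H_C$ at which all other cycles are negative.
The set $O$ is open in $H_C$, and it contains the vector that is $0$ on $C$ and $-1$ elsewhere.
A tested form that is not a multiple of $\chi(C)$ vanishes only on a proper subspace of $H_C$.
There are finitely many such forms, so none of them vanishes at some rational point $x\in O$.

For small rational $\varepsilon>0$, these forms have the same signs at $x'=x-\varepsilon(1,\dots,1)$ as at $x$.
After scaling both vectors, we may take them to be integral.
Max wins under $x$, as $x(C)=0$, and loses under $x'$, as all cycles are now negative.
So some test has different outcomes on $x$ and $x'$, and its form must be $\lambda\chi(C)$ for some $\lambda$.
Since $x$ passes this test, $x'$ fails it, and thus $\lambda>0$.
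\end{proof}

We can now prove the main theorem.
From here on, $G_r$ also denotes the arena in which Max owns every vertex.

\begin{theorem}\label{thm:main}
The arenas $G_r$, $r\ge9$, have strictly increasing numbers of edges $m_r=3r^2+6r+1$, and every LDT algorithm satisfies
\[
\RM(\T_{G_r})>2^{m_r/4}\qquad\text{for all }r\ge9 .
\]
\end{theorem}

\begin{proof}
Let $f$ be a core preserving reduction for $\T_{G_r}$, and put $w=f(z_r)$.
The vectors $w$ and $z_r$ pass the same tests.
By Lemma~\ref{lem:tests}, we have $w(C)\ge0\Leftrightarrow z_r(C)\ge0$ for every cycle $C$.
As $z_r$ realizes $\psi_r$, Lemma~\ref{lem:doubling} gives $\norm{w}>2^{m_r/4}$.
\end{proof}

The consequence for complete digraphs drawn in~\cite{LMS} follows as well.

\begin{corollary}
Every fan refining the arrangement of the hyperplanes $H_C$ of the complete digraph on $n$ vertices has a relatively open cone in which all integer vectors have norm $2^{\Omega(n^2)}$.
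\end{corollary}

\begin{proof}
For large $n$, embed $G_r$ with $r=\lfloor(n-4)/6\rfloor$ and extend $z_r$ by zeros.
Each integer vector in the relatively open cone containing this point restricts to a realization of $\psi_r$.
Now apply Theorem~\ref{thm:weights}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for any other division of the vertices of $G_r$ between the players, by the following variant of the boundary argument in~\cite{LMS}.
Given $C$, let $y$ be $-1$ on the edges outside $C$ that start at a Max vertex of $C$, let it be $+1$ on those that start at a Min vertex of $C$, and let it be $0$ elsewhere.
Every other cycle contains $h_0$, and hence one of these edges.
So if $\norm{x-y}<1/10$, a player who never leaves $C$ ensures that all other available cycles have a strictly favourable sign.
In this ball, Max therefore wins exactly when $x(C)\ge0$.
The proof of Lemma~\ref{lem:tests} then applies with $O=\{x\in H_C\colon\norm{x-y}<1/10\}$.
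\end{remark}

\section{Further results and discussion}\label{sec:further}

\subsection{Larger weights}

Every realizable pattern has an integer realization of norm at most $(n+1)^{(m-n+1)/2}$ \cite[Theorem~2.5]{LMS}.
In the remark after their Theorem~2.10, Loho, Maat and Skomra conjecture that $2^{\Omega(m\log n)}$ is sometimes necessary.
They point there to the following result, which builds on work of H\aa stad~\cite{Has}.

\begin{theorem}[Alon and Vu~\cite{AV}]\label{thm:AV}
Let $\alpha(k)$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$.
Then $\alpha(k)=k^{(1/2+o(1))k}$.
\end{theorem}

We confirm the conjecture by chaining copies of such a matrix, so that each step gains a factor $\alpha(k)$ in place of $2$.
The resulting patterns have zero cycles, so they are not parity-realizable.

\begin{theorem}\label{thm:larger}
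For each $\ell\ge3$ there is a simple strongly connected digraph with $n=2\ell$ and $m=2\ell^2+\ell$, and a realizable cycle pattern on it, all of whose integer realizations $w$ satisfy
\[
\norm{w}\ge\tfrac13\,\alpha(\ell-1)^{\ell}=n^{(1/4+o(1))m}.
\]
\end{theorem}

\begin{proof}
Put $\alpha=\alpha(\ell-1)$, and take a $0/1$ matrix $M$ of order $\ell-1$ with $|(M^{-1})_{pq}|=\alpha$.
Append the unit column $e_q$ to get a $0/1$ matrix $N$, whose kernel is spanned by $(-M^{-1}e_q,1)$.
Index the columns of $N$ by $\ZZ/\ell\ZZ$ so that the kernel is spanned by a vector $u$ with $|u_0|=\alpha$ and $u_1=1$.

The graph has vertices $h_i$ and $b_i$ for $i\in\ZZ/\ell\ZZ$.
Its edges are those of the cycle $R=(h_0,\dots,h_{\ell-1})$, together with $(h_i,b_j)$ and $(b_j,h_i)$ for all $i,j$.
For $0\le j<\ell$, the \emph{detour} $(i,j)$ replaces the edge $(h_i,h_{i+1})$ of $R$ by the path $h_i,b_{i+j},h_{i+1}$.
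Given weights $w$, let $d_j(i)$ be the change in weight caused by this detour.
Taking any set of detours with the same $j$ again gives a cycle.
So does taking the two detours $(0,j)$ and $(1,j+1)$, because $b_j\ne b_{j+2}$.

Consider the following conditions on $w$:
\begin{equation}\label{eq:chain}
\begin{gathered}
w(R)=0,\qquad d_0(1)>0,\qquad Nd_j=0\quad(0\le j<\ell),\\
d_j(0)+d_{j+1}(1)=0\quad(0\le j<\ell-1).
\end{gathered}
\end{equation}
Given the first one, each remaining scalar condition prescribes the sign of one of the cycles just described.
Define $z$ by $z(h_i,b_{i+j})=(-u_0)^ju_i$, and $z=0$ on all other edges.
For $z$ we have $d_j=(-u_0)^ju$, so \eqref{eq:chain} holds.
It therefore holds for every integer vector $w$ with the same cycle pattern as $z$.

For such a $w$, the equations $Nd_j=0$ give $d_j=\lambda_ju$ with $\lambda_j=d_j(1)\in\ZZ$.
The other conditions give $\lambda_0\ge1$ and $\lambda_{j+1}=-u_0\lambda_j$.
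Hence $|d_{\ell-1}(0)|=\alpha^\ell\lambda_0\ge\alpha^\ell$.
Since $d_{\ell-1}(0)$ is a signed sum of three edge weights, $\norm{w}\ge\alpha^\ell/3$.
By Theorem~\ref{thm:AV}, this equals $\ell^{(1/2+o(1))\ell^2}=n^{(1/4+o(1))m}$.
\end{proof}

If Max owns all vertices of these graphs, then by Lemma~\ref{lem:tests} the cycle pattern is constant on each cell of the node subdivision of any tree solving the arena.
So the same bound holds for the representability measure.

\subsection{Discussion}

Our bounds concern the size of weights, not running time.
Indeed, the arena $G_r$ is solved by a tree of depth $3r^2-2$, which finds a heaviest path in each of the three sections and then tests one cycle.
The bounds are thus compatible with the strongly polynomial algorithms recently announced for mean payoff games, see e.g.~\cite{Comin}.

Like the original proof, ours uses the tests at all nodes of the tree at once.
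It does not answer the question from~\cite{LMS} about the coarser subdivision given by the leaves.
It also remains to close the gap between the constant $1/4$ in Theorem~\ref{thm:larger} and the constant $1/2$ in the upper bound.

\end{document}
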